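# The Price of Sampling for the Current Strategy of CFR-BR

Claude

*Autonomous unpublished manuscript*

## Abstract

CFR-BR finds a least exploitable strategy within an abstraction by training it against an unabstracted opponent. If the opponent is an exact best response, the current strategy at a random one of $T$ iterations is within $O(T^{-1/2})$ of optimal in expectation, so no average has to be stored. In large games the opponent instead learns in a trunk and best responds in a sampled subgame, and this guarantee is lost. We determine how much of it a better trunk learner can recover.

We give a game, with one binary decision per player and a continuum of public cards, in which every trunk learner that observes only sampled trunk values leaves the current strategy $\Omega(T^{-1/4})$ from optimal. The learner may know the game, use unlimited memory, and choose when to stop. If it evaluates $k\le T^{1-\gamma}$ independent cards per iteration, for a fixed $\gamma>0$, the bound is $\Omega((kT)^{-1/4})$. This holds when the abstracted player uses regret matching or regret matching$^+$ from a common initial regret of $O(\sqrt T)$, including zero.

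The bound is tight within this class. With regret matching from initial regrets of order $\sqrt T$, we attain it in every perfect-recall abstraction while keeping the $O(T^{-1/2})$ rate of the average strategy.

## Introduction

Large extensive-form games are usually solved through an abstraction, and an equilibrium of the abstract game can be needlessly exploitable in the real one. Johanson et al. (2012) addressed this with CFR-BR, in which an abstracted CFR-agent trains against an unabstracted best response. They proved that its average strategy approaches an optimal abstract strategy at rate $O(T^{-1/2})$. Their Theorem 4 gives the same rate for the *current* strategy at a random iteration, which halves the CFR-agent's memory.

Exact best responses are too expensive in large games. Their practical algorithm therefore uses a Hybrid-agent, which runs CFR in a small trunk and best responds in one sampled subgame per iteration. For this version they could guarantee only the average strategy. They suggested that the current strategy might nevertheless converge quickly, and their best Texas hold'em strategy was a current strategy.

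The trunk learner is ours to design, and its own strategy does not need to converge. One might therefore hope to restore their Theorem 4 by choosing a better one. We show that no learner working from the sampled trunk values can do so. Under the assumptions in the abstract, the rates are as follows.

| Opponent | Average strategy | Current strategy |
|---|---|---|
| Exact best response (Johanson et al. 2012) | $O(T^{-1/2})$ | $O(T^{-1/2})$ |
| Hybrid-agent (Johanson et al. 2012) | $O(T^{-1/2})$ | no guarantee |
| Best trunk learner, one card per iteration | $O(T^{-1/2})$ | $\Theta(T^{-1/4})$ |
| Best trunk learner, $k\le T^{1-\gamma}$ cards | $O(T^{-1/2})$ | $\Theta((kT)^{-1/4})$ |

Discarding the average thus raises the number of subgame evaluations needed for accuracy $\epsilon$ from $O(\epsilon^{-2})$ to $\Theta(\epsilon^{-4})$. The lower bound also holds for finite decks of $O((kT)^2)$ cards, if the learner is fixed before the deck.

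Most earlier work on current strategies assumes exact feedback. Lockhart et al. (2019) replaced random stopping in exact CFR-BR by selection of the best iterate. Regret-matching dynamics can diverge in self-play (Lee, Kroer, and Luo 2021), while suitably modified versions converge in matrix games (Cai et al. 2023; Li and Huang 2026).

Two lower bounds for sampled feedback are closest to ours. Muthukumar, Phade, and Sahai (2020) showed that sampling noise prevents convergence when both players use mean-based, monotone learners with optimal regret. We exploit the same sensitivity to noise, but obtain a sharp rate against an opponent that is free to counteract it. Fiegel et al. (2025) proved anytime lower bounds under bandit feedback, of order $T^{-1/3}$ in expectation and $T^{-1/4}$ in root mean square. Their obstacle is that two converging players must also explore an unknown game. Our bound holds in a known game, for one player, at a single stopping time. It depends on that player's update rule: faster rates are possible in other sampled models when both learners are redesigned (Hait et al. 2026).

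## Background

**Extensive-Form Games.** We consider two-player zero-sum games. Player 1 uses a perfect-recall abstraction with $n$ information sets and at most $A$ actions at each. Player 2 is unabstracted and has perfect recall. The sampled public chance outcome is a **card** $c$, whose distribution does not depend on the players' actions. Games are finite, except that we allow a continuum of cards if nobody acts after the deal.

The **trunk** is a set of player 2's information sets that she cannot re-enter after leaving. Each of her other information sets reveals $c$. Let $d$ be the number of her action sequences in the trunk, including the empty one. Let $\mathcal Y\subseteq[0,1]^d$ be the polytope of her trunk strategies in sequence form.

For a strategy $\sigma$ of player 1, the vector of **trunk values** $F_c(\sigma)\in\mathbb R^d$ has one entry per trunk sequence. The entry is player 1's expected payoff, given $c$, from the terminal histories on which that sequence is player 2's last in the trunk. Here player 2 plays to reach the sequence and best responds outside the trunk. Perfect recall makes the responses after different sequences separate problems. So $\langle\tau,F_c(\sigma)\rangle$ is player 1's payoff against $\tau\in\mathcal Y$ followed by a best response.

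Write $F=\mathbb E_cF_c$, and define
$$v=\max_\sigma\min_{\tau\in\mathcal Y}\langle\tau,F(\sigma)\rangle,\qquad \operatorname{gap}(\sigma)=v-\min_{\tau\in\mathcal Y}\langle\tau,F(\sigma)\rangle .$$
The **gap** is the exploitability of $\sigma$ minus the least exploitability in the abstraction. By the minimax theorem, some $\tau^*\in\mathcal Y$ has $\langle\tau^*,F(\sigma)\rangle\le v$ for all $\sigma$.

**Counterfactual Regret Minimization.** The **CFR-agent** (Zinkevich et al. 2008) keeps a regret vector $R_t(I)$ at each information set. All entries start at an **initial regret** $\rho\ge0$, usually zero. It plays $\sigma^t(I)$ in proportion to the positive part $R_t^+(I)$, or uniformly if that is zero. It then adds the instantaneous counterfactual regrets $r_t(I)$. Regret matching$^+$ (Tammelin 2014) also resets negative entries to zero.

Unmarked norms are Euclidean. Since $\langle R_t^+,r_t\rangle=0$, both versions satisfy
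$$\|R_t^+\|^2\le\|R_{t+1}^+\|^2\le\|R_t^+\|^2+\|r_t\|^2. \tag{1}$$
The upper bound is standard. The lower bound follows from $\langle R_t^+,R_{t+1}^+\rangle\ge\|R_t^+\|^2$; see also Anagnostides et al. (2025).

We also use the identity underlying CFR. Fix the opponent and the card. Let $u$ be player 1's payoff, $v^\sigma(I)$ his vector of counterfactual action values, and $\pi^{\sigma}(I)$ his own probability of playing to $I$. Then
$$u(\sigma')-u(\sigma)=\sum_I\pi^{\sigma'}(I)\,\langle\sigma'(I)-\sigma(I),v^\sigma(I)\rangle. \tag{2}$$

**Trunk Rules.** We now define the opponents that we consider.

**Definition 1** *A **$k$-card trunk rule** interacts with the CFR-agent as follows. On iteration $t$, independent cards $c_{t,1},\dots,c_{t,k}$ are dealt, and the rule sees the $k$ vectors $F_{c_{t,j}}(\sigma^t)$. It either stops, making $\sigma^t$ the output, or chooses $\tau^t\in\mathcal Y$. In the latter case the CFR-agent is updated on card $c_{t,1}$, against $\tau^t$ and a best response outside the trunk. The rule's choices are arbitrary measurable functions of its observations so far and its random bits. It stops at some iteration $\theta\le T$.*

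The Hybrid-agent is a 1-card trunk rule. So is any other regret minimizer placed in the trunk, because player 2's counterfactual values are determined by $F_c(\sigma^t)$ and $\tau^t$. Best responding to the mean of $k$ sampled subgames is a $k$-card trunk rule.

## A Lower Bound for Every Trunk Rule

The intuition comes from tracking a random walk in noise. Over $m$ iterations, sampling moves the current strategy by about $\sqrt{m/T}$. The rule's $km$ observations locate it only to within about $1/\sqrt{km}$. These quantities balance at $(kT)^{-1/4}$, as they do for a Kalman filter.

Our proof adapts the Bayesian Cramér–Rao method (Van Trees 1968; Tichavský, Muravchik, and Nehorai 1998). It must account for a rule that steers the strategy, influences the effective step size of regret matching, and waits for a favorable moment to stop.

**The Game.** In the game $\mathcal G$, the players simultaneously choose $a,b\in\{-1,1\}$. Player 2's choice $b$ is the trunk. A card $c=(\nu,\xi,\zeta,\omega)$ with independent components is then dealt. The sign $\nu\in\{-1,1\}$ is uniform, and the other three components have density
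$$f(z)\propto\exp\big(-1/(1-z^2)\big)\quad\text{on }(-1,1).$$
Player 1 receives
$$b\,(a-\tfrac12)+a\,(3\nu+\xi)+b\,\zeta+\omega .$$

Identify the strategies with $x=\mathbb Ea$ and $y=\mathbb Eb$. The expected payoff is $y(x-\frac12)$, so the gap is $|x-\frac12|$. Seeing the trunk values is equivalent to seeing
$$Y=x+\zeta,\qquad W=x(3\nu+\xi)+\omega .$$
Write $\xi_t=\xi_{t,1}$. The CFR-agent's instantaneous regrets are
$$r_t(a)=(a-x_t)g_t,\qquad g_t=y_t+3\nu_{t,1}+\xi_t,\qquad 1\le|g_t|\le5 .$$

Let $L_t$ and $D_t$ be half the sum and half the difference of $R_t^+(1)$ and $R_t^+(-1)$. Each changes by at most 5 per iteration, and $x_1=D_1=0$. Since $\|R_2^+\|\ge1$, (1) gives
$$x_t=D_t/L_t,\qquad \tfrac12\le L_t\le\rho+8\sqrt T\qquad(2\le t\le T). \tag{3}$$
By (1), the denominator stays positive whenever $g_1\ne0$. So, with the $y_t$ and the signs fixed, each $x_t$ is continuous in $(\xi_1,\xi_2,\dots)$ on a neighborhood of their range.

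In this section, $C$ denotes a constant that depends at most on $\gamma$ and may change between occurrences.

**Sensitivity to Recent Cards.** Fix $\theta\ge2$, the choices $y_1,\dots,y_{\theta-1}$, and the signs. Let $s\ge1$ be the least index with
$$\theta-s\le1+\frac{L_s}{400\sqrt k}.$$
Set $m=\theta-s$, $S=1+L_s$ and $\alpha=m/S$. The index $\theta-1$ qualifies, so
$$1\le m\le1+S/\sqrt k,\qquad \alpha\le1. \tag{4}$$
We perturb the run by adding a number $h$ to each of $\xi_s,\dots,\xi_{\theta-1}$. This leaves $L_1,\dots,L_s$ unchanged, and hence also $s,m,S$ and $\alpha$. Primes denote derivatives in $h$.

**Lemma 1** *Suppose that all $\xi_t\in[-1,1]$ and $x_\theta\in[\frac14,\frac34]$. Then $S\le C\sqrt k\,m$. Moreover, $x_s,\dots,x_\theta$ are smooth near $h=0$, and*
$$x_\theta'\ge\alpha/20,\qquad |x_t'|\le C\alpha,\qquad |x_t''|\le C\alpha^2\qquad(s\le t\le\theta).$$

**Proof.** If $s>1$, minimality gives $L_{s-1}<400\sqrt k\,m$, and $L_s\le L_{s-1}+5$. If $s=1$, then $L_\theta\le4D_\theta\le20m$, so $L_s\le25m$. This proves the first claim.

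Suppose $m=1$. Both regrets are positive at iteration $\theta$, so locally $D_\theta$ and $L_\theta$ are affine in $h$, with slopes $1$ and $-x_s$. Hence
$$x_\theta'=\frac{1+x_sx_\theta}{L_\theta},\qquad x_\theta''=\frac{2x_sx_\theta'}{L_\theta}.$$
The bounds follow from $\frac14\le1+x_sx_\theta\le2$ and $S/13\le\max(\frac12,S-6)\le L_\theta\le5S$.

Suppose $m\ge2$. Then $m\le2(m-1)\le L_s/200$. Between iterations $s$ and $\theta$, each of $L_t$ and $D_t$ therefore varies by at most $L_s/40$. Both $D_\theta$ and $L_\theta-D_\theta$ are at least $L_\theta/4$. It follows that $0<x_t<1$ throughout this window. Both regrets stay positive, and so
$$D_{t+1}=D_t+g_t,\qquad L_{t+1}=L_t-x_tg_t .$$
Differentiating gives
$$L_t'=-\sum_{u=s}^{t-1}(x_u+x_u'g_u),\qquad L_tx_t'=(t-s)-x_tL_t'.$$

We show by induction that $|x_t'|\le4m/L_s$, starting from $x_s'=0$. If this holds before $t$, then $|\sum_ux_u'g_u|\le20m^2/L_s\le m/10$. Thus $-1.1m\le L_t'\le0.1m$, and $|x_t'|\le2.1m/L_t\le4m/L_s$. At $t=\theta$ the same estimates give $x_\theta'\ge0.9m/L_\theta\ge\alpha/20$.

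Differentiating again gives
$$L_tx_t''=-2x_t'L_t'+x_t\sum_{u=s}^{t-1}(2x_u'+x_u''g_u).$$
So $M=\max_t|x_t''|$ satisfies $0.975L_sM\le16.8m^2/L_s+5mM$. Since $5m\le0.025L_s$, we get $M\le18m^2/L_s^2$. Finally, $S\le2L_s$ converts these into bounds in terms of $\alpha$. □

**Two Probabilistic Tools.** The first tool says that a distribution cannot concentrate unless its log-density is strongly curved.

**Lemma 2** *Let $h$ have a compactly supported density $q$, and let $x(h)$ be continuous near that support. Let $U$ be the part of the support where $x\in[\frac14,\frac34]$. Suppose that $x$ and $\sqrt q$ are smooth near $U$, and that $\alpha/20\le x'\le C\alpha$ on $U$. Then for $0<\delta\le\frac18$,*
$$\Pr\big[|x-\tfrac12|\le\delta\big]\le C\delta\Big(1+\alpha^{-2}\,\mathbb E\big[\mathbf 1_U|(\log q)''|\big]\Big)^{1/2}.$$

**Proof.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(\frac14,\frac34)$ and equals 1 on $[\frac38,\frac58]$. Put $X=\chi(x)$, $\phi=\sqrt q$ and $\psi=X\phi$. Then $\psi$ is smooth, is supported in $U$, and has $\int\psi^2\le1$.

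Let $\Gamma=\delta\arctan((x-\frac12)/\delta)$, so that $|\Gamma|\le2\delta$. On $U$ we have $\Gamma'\ge0$, with $\Gamma'\ge\alpha/40$ wherever $|x-\frac12|\le\delta$. Therefore
$$\frac{\alpha}{40}\Pr\big[|x-\tfrac12|\le\delta\big]\le\int\Gamma'\psi^2=-2\int\Gamma\psi\psi'\le4\delta\Big(\int\psi'^2\Big)^{1/2}.$$
Integration by parts gives $\int\psi'^2=\int X'^2q-\int X^2\phi\phi''$. The first term is at most $C\alpha^2$. For the second, $-\phi\phi''\le-\frac12q(\log q)''$ where $q>0$, and the integrand vanishes where $q=0$. □

The second tool controls all windows at once. This lets the rule choose its stopping time.

**Lemma 3** *Let $\Lambda_1,\dots,\Lambda_N$ be i.i.d. and nonnegative, with mean $\mu>0$ and all moments finite. Let $Z$ be the maximum of $(\sum_{i\in J}\Lambda_i-2\mu|J|)^+$ over nonempty intervals $J$. For every integer $p\ge1$ we have $\mathbb EZ\le C_pN^{2/p}$, where $C_p$ depends only on $p$ and the distribution.*

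**Proof.** Let $X_J=\sum_{i\in J}(\Lambda_i-\mu)$. In the expansion of $\mathbb EX_J^{2p}$, a term vanishes if some index occurs exactly once. Hence $\mathbb EX_J^{2p}=O(|J|^p)$. Since $(X_J-\mu|J|)^+\le X_J^2/(\mu|J|)$, each quantity in the maximum has $p$-th moment $O(1)$. There are at most $N^2$ intervals, so $\mathbb EZ^p=O(N^2)$. □

**The Lower Bound.** We can now prove our main result.

**Theorem 1** *Let $\gamma\in(0,1]$ and $1\le k\le T^{1-\gamma}$. Let the CFR-agent use regret matching or regret matching$^+$ from initial regret $\rho\ge0$. In $\mathcal G$, every $k$-card trunk rule satisfies*
$$\Pr[\operatorname{gap}(\sigma^\theta)\le\delta]\le C_\gamma\,\delta\,k^{1/4}(\rho+\sqrt T)^{1/2}\qquad\text{for all }\delta>0 .$$
*In particular, if $\rho=O(\sqrt T)$, the gap is $\Omega((kT)^{-1/4})$ with probability at least $0.9$.*

**Proof.** We may assume $\delta\le\frac18$. Stopping at $\theta=1$ gives gap $\frac12$, so only $\theta\ge2$ matters. Deal all $kT$ cards in advance. Condition on the rule's random bits, on all signs, and on all $\xi_{t,j}$ with $j\ge2$.

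The observations $(Y_{t,j},W_{t,j})$ now determine $\theta$ and $y_1,\dots,y_{\theta-1}$. For each value of $\theta$, consider the observation sequences that lead the rule to stop there. On this set, the joint density of the observations and $\xi_1,\dots,\xi_\theta$ is
$$\prod_{t\le\theta}f(\xi_t)\prod_{j\le k}f(Y_{t,j}-x_t)\,f\big(W_{t,j}-x_t(3\nu_{t,j}+\xi_{t,j})\big). \tag{5}$$

Adding $h$ to $\xi_s,\dots,\xi_{\theta-1}$ while holding the observations fixed changes neither $\theta$ nor $s$. These perturbations therefore partition the space into lines. By Fubini's theorem, the conditional density $q(h)$ on a line is proportional to (5). The function $\sqrt f$ is smooth on $\mathbb R$. So, by Lemma 1, we may apply Lemma 2 on each line with $x=x_\theta$.

It remains to bound $(\log q)''$ on $U$. Put $\lambda=\log f$, and let dots denote its derivatives. Each factor $f(z)$ of (5) contributes $\ddot\lambda(z)z'^2+\dot\lambda(z)z''$. Here $z$ is one of $\xi_{t,1},\zeta_{t,j},\omega_{t,j}$, viewed as a function of $h$.

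Factors with $t<s$ are constant. For $s\le t\le\theta$, Lemma 1 gives $z'^2+|z''|\le C\alpha^2$ when $j\ge2$. When $j=1$, the variable $\xi_t$ may also move, and the bound is $C$. Define
$$\Lambda_{t,j}=\sum_{z\in\{\xi_{t,j},\zeta_{t,j},\omega_{t,j}\}}\big(|\dot\lambda(z)|+|\ddot\lambda(z)|\big).$$
Then on $U$,
$$|(\log q)''|\le C\sum_{t=s}^\theta\Lambda_{t,1}+C\alpha^2\sum_{t=s}^\theta\sum_{j\le k}\Lambda_{t,j}.$$

Before any conditioning, the $\Lambda_{t,j}$ are i.i.d. All their moments are finite, because $\dot\lambda$ and $\ddot\lambda$ are rational while $f$ vanishes faster than every power at $\pm1$.

Apply Lemma 3, with $p\ge8/\gamma$, to the sequence $(\Lambda_{t,1})$ and to the sequence of all $kT\le T^2$ variables in dealing order. Let $Z$ be the sum of the two maxima, so that $\mathbb EZ\le CT^{\gamma/2}$. Using $S\le C\sqrt k\,m$ and (4), we obtain on $U$
$$\alpha^{-2}|(\log q)''|\le C\Big(\frac{S^2}{m^2}(m+Z)+km+Z\Big)\le C\big(\sqrt k\,S+k+kZ\big).$$

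We have $S\le\rho+9\sqrt T$ by (3) and $L_1=\rho$. The assumption on $k$ gives $kT^{\gamma/2}\le\sqrt{kT}$. The right side therefore has unconditional expectation at most $C\sqrt k(\rho+\sqrt T)$. Averaging the bound of Lemma 2 over all conditioning and applying Jensen's inequality proves the theorem. □

Thus no budget of $T^{1-\gamma}$ subgame evaluations per iteration restores the $T^{-1/2}$ rate.

**Finite Decks.** The guarantee of Johanson et al. (2012, Theorem 6) for the average strategy has no explicit dependence on the number of cards. No such guarantee for the current strategy can beat Theorem 1, even in finite games.

**Theorem 2** *Under the assumptions of Theorem 1, fix $\delta>0$, an even $N\ge10(kT)^2$, and a $k$-card trunk rule. The rule may also be told the index of each dealt card. There is a version of $\mathcal G$ with $N$ equally likely cards in which*
$$\Pr[\operatorname{gap}(\sigma^\theta)\le\delta]\le\tfrac1{10}+C_\gamma\,\delta\,k^{1/4}(\rho+\sqrt T)^{1/2}.$$

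**Proof.** Draw $N/2$ cards independently from $\mathcal G$, and pair each card $c$ with $-c$. Every resulting deck has expected payoff $y(x-\frac12)$, so the gap is unchanged.

The probability that two of the $kT$ deals use the same pair is at most $(kT)^2/N\le\frac1{10}$. Condition on any sequence of indices with no such repetition. Over the random deck, the dealt cards are then independent draws from $\mathcal G$, and Theorem 1 applies. The bound therefore holds on average over decks, and hence for some deck. □

**Larger Initial Regrets.** The condition $\rho=O(\sqrt T)$ is needed to keep the average strategy's rate over games with bounded payoffs. To see this, let player 1 choose between payoffs $0$ and $\beta=\min(1,\rho/(2T))$. Both regrets stay in $[\rho/2,3\rho/2]$, so he always plays the worse action with probability at least $\frac14$. His current and average strategies then have gap at least $\beta/4$.

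## A Matching Trunk Rule

We now show that Theorem 1 is tight. Scale the payoffs to $[0,1]$, and let the CFR-agent use regret matching with $\rho=\sqrt T$. Positive initial regrets are a known way to stabilize regret matching (Anagnostides et al. 2025). In this section, $O(\cdot)$ hides factors polynomial in $n$, $A$ and $d$, and we write $F_t=F(\sigma^t)\in[0,1]^d$.

**How Far the CFR-Agent Moves.** Adding up single steps only shows that the trunk values move by $O(m/\sqrt T)$ in $m$ iterations. We need $O(\sqrt{m/T})$ on average. To get it, we measure the agent's regret against its own earlier strategy, a device from the analysis of stochastic gradient descent (Shamir and Zhang 2013).

**Lemma 4** *Suppose that the run lasts $T_0\le T$ iterations, and that each $\tau^t$ is chosen without using the cards of iteration $t$. Let $K=8Adn$. Then*
$$\mathbb E\sum_{t\le T_0}\big(v-\langle\tau^t,F_t\rangle\big)\le n\sqrt{2AT}, \tag{6}$$
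*and for $s<t\le T_0$,*
$$\mathbb E\|F_t-F_s\|^2\le K\Big(\frac{nA(t-s)}T+\frac1{\sqrt T}\sum_{u=s}^{t-1}\mathbb E\langle\tau^u,F_u-F_s\rangle\Big). \tag{7}$$

**Proof.** Let $\sigma$ be determined before the cards of iteration $s$ are dealt. Against the opponent actually used on iteration $u\ge s$, it earns at least $\langle\tau^u,F_{c_{u,1}}(\sigma)\rangle$. For $\sigma^u$ the corresponding bound is an equality. Summing (2) and taking expectations gives
$$\sum_{u=s}^{t-1}\mathbb E\langle\tau^u,F(\sigma)-F_u\rangle\le\mathbb E\sum_I\pi^\sigma(I)\langle\sigma(I),R_t(I)-R_s(I)\rangle. \tag{8}$$
Instantaneous regrets lie in $[-1,1]$, so (1) gives $\sqrt T\le\|R_t^+(I)\|\le\sqrt{2AT}$. Taking $\sigma$ optimal, $s=1$ and $t=T_0+1$ proves (6).

Now take $\sigma=\sigma^s$. At each information set,
$$\langle\sigma^s,R_t-R_s\rangle\le\frac{\|R_t^+\|^2-\|R_s^+\|^2-\|R_t^+-R_s^+\|^2}{2\|R_s^+\|_1}\le\frac{A(t-s)}{2\sqrt T}-\frac{\sqrt T}{8A}\|\sigma^t-\sigma^s\|_1^2 .$$
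The last step uses (1) and $\|\sigma^t-\sigma^s\|_1\le2\sqrt A\,\|R_t^+-R_s^+\|/\|R_s^+\|_1$.

Each coordinate of $F$ is a minimum, over responses outside the trunk, of expected payoffs in $[0,1]$. By (2), it changes by at most $\sum_I\pi^{\sigma^s}(I)\|\sigma^t(I)-\sigma^s(I)\|_1$ between $\sigma^s$ and $\sigma^t$. Hence
$$\|F_t-F_s\|^2\le dn\sum_I\pi^{\sigma^s}(I)\|\sigma^t(I)-\sigma^s(I)\|_1^2 .$$
Combining the last two displays with (8) proves (7). □

**The Rule.** For $1\le k\le T$, set
$$m=\lceil\sqrt{T/k}\,\rceil,\qquad T_0=m\lfloor T/m\rfloor,\qquad \kappa=\frac1{576K},\qquad \eta=\frac{\kappa\sqrt T}{m}.$$
Note that $T_0\ge T/2$ and $m\le2\sqrt{T/k}$.

Divide the first $T_0$ iterations into blocks of length $m$. Let $G_i$ be the mean of the $km$ vectors seen in block $i$, with $G_0=0$. Start from any $w_0\in\mathcal Y$, and let $\Pi$ be Euclidean projection onto $\mathcal Y$. Throughout block $i$ the rule plays $\tau_i$, where
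$$\tau_i=\Pi(w_{i-1}-\eta G_{i-1}),\qquad w_i=\Pi(w_{i-1}-\eta G_i).$$
This is optimistic gradient descent (Rakhlin and Sridharan 2013) applied to block means. It stores a constant number of trunk-sized vectors and no copy of the abstract strategy.

**Theorem 3** *Let the abstraction have perfect recall, let payoffs lie in $[0,1]$, and let $1\le k\le T$. Let the CFR-agent use regret matching with $\rho=\sqrt T$. If the rule above stops at an independent uniform $\theta\in\{1,\dots,T_0\}$, then*
$$\mathbb E\operatorname{gap}(\sigma^\theta)=O\big((kT)^{-1/4}\big).$$
*If it runs all $T_0$ iterations, the average strategy satisfies $\mathbb E\operatorname{gap}(\bar\sigma)=O(T^{-1/2})$.*

**Proof.** We analyze the full run. Three quantities measure the rule's prediction error, the rule's movement, and the CFR-agent's movement:
$$H=\frac1m\,\mathbb E\sum_i\sum_{t\in\text{block }i}\|F_t-G_{i-1}\|^2,$$
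$$P=\frac1{\eta^2}\,\mathbb E\sum_i\big(\|\tau_i-w_i\|^2+\|\tau_i-w_{i-1}\|^2\big),$$
$$V=\max_{1\le\ell<2m}\frac1m\,\mathbb E\sum_{s\le T_0-\ell}\|F_{s+\ell}-F_s\|^2 .$$
We bound them in terms of one another and conclude that all three are $O(1)$.

*Prediction error.* Let $\bar F_i$ be the mean of $F_t$ over block $i$. Then $G_i-\bar F_i$ is a mean of $km$ martingale differences, so
$$\mathbb E\sum_i\|G_i-\bar F_i\|^2\le\frac{dT}{km^2}\le d .$$
The first block contributes at most $d$ to $H$. For later blocks, split $F_t-G_{i-1}$ at $\bar F_{i-1}$. By convexity, $\|F_t-\bar F_{i-1}\|^2$ is at most the mean of $\|F_t-F_s\|^2$ over $s$ in block $i-1$, and all these lags are below $2m$. Similarly, split $G_i-G_{i-1}$ at $\bar F_i$. We obtain
$$H\le3d+4V,\qquad \mathbb E\sum_i\|G_i-G_{i-1}\|^2\le2d+2H. \tag{9}$$

*The rule's movement.* For any $\tau\in\mathcal Y$, the two projections give
$$2\eta\langle G_i,w_i-\tau\rangle\le\|\tau-w_{i-1}\|^2-\|\tau-w_i\|^2-\|w_i-w_{i-1}\|^2,$$
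$$2\eta\langle G_{i-1},\tau_i-w_i\rangle\le\|w_i-w_{i-1}\|^2-\|\tau_i-w_i\|^2-\|\tau_i-w_{i-1}\|^2 .$$
Also, $\eta\langle G_i-G_{i-1},\tau_i-w_i\rangle\le\eta^2\|G_i-G_{i-1}\|^2+\frac14\|\tau_i-w_i\|^2$. Together these yield the standard optimistic bound
$$\eta\sum_i\langle\tau_i-\tau,G_i\rangle\le\frac d2+\eta^2\sum_i\|G_i-G_{i-1}\|^2-\frac14\sum_i\big(\|\tau_i-w_i\|^2+\|\tau_i-w_{i-1}\|^2\big). \tag{10}$$

As in Anagnostides et al. (2022), a lower bound on this regret limits the movement. For $\tau=\tau^*$, (6) shows that the left side has expectation at least $-\eta n\sqrt{2AT}/m$. Using (9), $\eta\ge\kappa/2$ and $\eta m=\kappa\sqrt T$, we get
$$P\le8H+8d+\frac{8d}{\kappa^2}+\frac{4n\sqrt{2A}}\kappa=8H+O(1). \tag{11}$$

For $t$ in block $i$, put $e_t=F_t-G_{i-1}+(w_{i-1}-\tau_i)/\eta$. The optimality condition for the projection defining $\tau_i$ gives
$$\langle\tau^t-\tau,F_t\rangle\le\langle\tau^t-\tau,e_t\rangle\qquad\text{for all }\tau\in\mathcal Y. \tag{12}$$
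From the definitions of $H$ and $P$,
$$\mathbb E\sum_t\|e_t\|^2\le2m(H+P). \tag{13}$$

*The CFR-agent's movement.* Fix $0\le j<\ell<2m$. By (12),
$$\langle\tau^{s+j},F_{s+j}-F_s\rangle\le\big(\langle\tau^{s+j},F_{s+j}\rangle-\langle\tau^s,F_s\rangle\big)+\|e_s\|\,\|\tau^{s+j}-\tau^s\| .$$
Sum this over $s\le T_0-\ell$. Payoffs lie in $[0,1]$, so the terms in parentheses telescope to at most $j\le2m\le4\sqrt T$.

Iteration $s+j$ is at most two blocks after iteration $s$. Therefore
$$\mathbb E\sum_s\|\tau^{s+j}-\tau^s\|^2\le4m\,\mathbb E\sum_i\|\tau_{i+1}-\tau_i\|^2\le8m\eta^2P .$$
By Cauchy–Schwarz and (13), the remaining terms have expected sum at most $4m\eta(H+P)=4\kappa\sqrt T(H+P)$.

Now sum (7) over $s$ with $t=s+\ell$, apply these bounds for each $j<\ell$, and divide by $m$. This gives
$$V\le2K\big(nA+4+4\kappa(H+P)\big).$$
By (9) and (11), $H+P\le36V+O(1)$. Hence $V\le288K\kappa V+O(1)=V/2+O(1)$. Since $V$ is finite, $V$, $H$ and $P$ are all $O(1)$.

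*The current strategy.* By (12),
$$\operatorname{gap}(\sigma^t)\le v-\langle\tau^t,F_t\rangle+\sqrt d\,\|e_t\| .$$
Average over $t$ and apply (6) and (13). The expected gap is $O(T^{-1/2}+\sqrt{m/T})=O((kT)^{-1/4})$.

*The average strategy.* Each coordinate of $F$ is concave in player 1's sequence-form strategy, so
$$T_0\operatorname{gap}(\bar\sigma)\le\sum_t\big(v-\langle\tau^t,F_t\rangle\big)+\max_\tau\,m\sum_i\langle\tau_i-\tau,\bar F_i\rangle .$$
The first sum has expectation $O(\sqrt T)$ by (6).

In the second term, replacing $\bar F_i$ by $G_i$ costs at most $d\sqrt T$ in expectation. This is because $\langle\tau_i,G_i-\bar F_i\rangle$ has mean zero, $\|\tau\|\le\sqrt d$, and $\mathbb E\|m\sum_i(G_i-\bar F_i)\|^2\le dT$. After the replacement, (9) and (10) bound the expectation by $md/(2\eta)+m\eta(2d+2H)=O(\sqrt T)$. □

By Markov's inequality, the current strategy has gap $O((kT)^{-1/4}/p)$ with probability at least $1-p$. This has the form of Theorem 4 of Johanson et al. (2012), with the best exponent that Theorem 1 allows.

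## Conclusion

Exact CFR-BR can discard its average strategy without changing its convergence rate. With sampling, no trunk rule preserves this property. Among trunk rules paired with regret matching from initial regret $O(\sqrt T)$, the optimal worst-case rate for the current strategy is $\Theta((kT)^{-1/4})$ for $k\le T^{1-\gamma}$. One binary decision in the trunk is enough to force this rate.

The lower bound concerns guarantees that are uniform in the number of cards. It does not cover opponents that read the CFR-agent's table to choose their trunk strategy, select which cards to evaluate, or evaluate strategies other than the current one. A faster method must leave Definition 1 in some such way, or change the CFR-agent itself. Our upper bound uses a known horizon and positive initial regrets. Whether the same rate is attainable from zero initial regrets with one card per iteration remains open.
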